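# A Square-Root Law for Failure Injection in Importance-Sampled Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learning (RL) for edge computing can prepare for rare server failures by injecting them into a digital twin and correcting with importance weights. The FIRE framework does this with a tabular Q-learning update that converges at an unknown rate. We determine how much injection can accelerate that update. Let $H=1/(1-\gamma)$ and let the expected cost per timeslot be at most one. Let failures have probability at most $\epsilon\le 1/2$ and cost at most $F\ge\max\{H,1/\epsilon\}$. Put $N=\epsilon F$ and $\theta_*=\min\{1/2,\max\{\epsilon,\sqrt N/H\}\}$. With a fixed injection rate determined by $\theta_*$, $\tilde O(H^3N/(\theta_*\eta^2))$ updates of each state-action pair estimate the optimal Q-function to within $\eta\le1$. We prove a matching lower bound for placing a service on one of $N\ge2$ servers, assuming small $\eta$, optimistic initialization and a constant exploration rate. It holds for every deterministic step-size sequence, and for every adaptive injection rule that picks the failing server without seeing the current action. On this problem, a constant floor on the injection rate that is well above $\epsilon$ forces $\Omega(H^5/\eta^2)$ timeslots, more than the $H^4$ worst case of ordinary Q-learning.

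## 1 Introduction

In mobile edge computing, services run on servers close to their users and are migrated as the users move. Server failures are infrequent but expensive, so a learned placement policy must account for events that its training data seldom contain.

Siew et al. [1] address this with FIRE. Their tabular algorithm, FIRE-ImRE, raises the failure probability inside a digital twin and multiplies each Q-learning target by a likelihood ratio. They prove that the iterates are bounded and converge almost surely. Ordinary Q-learning has both properties too, so the benefit of injection must lie in the training time.

### 1.1 Challenges: Failure Injection and Training Time

Injection reduces the variance of the failure cost. However, the weight also multiplies the estimated future cost, which is of order $H$. A failure injected at a server that the user does not occupy therefore adds noise of order $H$.

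A lower bound must show that no tuning escapes this trade-off. The injection rate may react to the whole history, the weights may be unbounded, and the step sizes may be irregular. A variance calculation at the optimal Q-function does not cover these possibilities.

### 1.2 A Square-Root Law for Failure Injection

With $N=\epsilon F$, the best injection rate in the worst case is

$$\theta_*=\min\Big\{\tfrac12,\ \max\Big\{\epsilon,\ \frac{\sqrt N}{H}\Big\}\Big\},$$

and it accelerates FIRE's update by the factor $\theta_*/\epsilon$, up to logarithms. Our **contributions** make this precise.

- We prove a **lower bound** on a placement problem with $N$ servers (Theorem 3). It assumes optimistic initialization and persistent exploration. It covers all deterministic step sizes and all adaptive injection rules whose choice of server ignores the current action. With uniformly random actions, it also covers averages of the iterates.
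- We prove an **upper bound** for finite MDPs under any order of updates (Theorem 4). The two bounds match up to logarithms on the placement problem, and per state-action pair in the worst case when $F\ge H$ (Corollary 5).
- We **price FIRE's design choices** on this problem. For $\epsilon\le1/H$ and $N\le H^2$, holding the rate at the value that FIRE targets loses a factor $\sqrt N$. A large constant floor on the rate raises the horizon exponent to five (Table 1).
- We extend the lower bound to **backups** under independent failures. For regular step sizes and $\epsilon\le H^{-2}$, we extend it to **states that record the failure** (Section 7).

These are bounds on value accuracy for specific update rules. They are not information-theoretic bounds.

Section 2 reviews earlier work. Sections 3 and 4 give the model and the training problem. Sections 5 and 6 prove the lower and upper bounds, Section 7 gives the extensions, and Section 8 concludes.

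## 2 Background and Related Work

**Importance sampling of rare events in RL** was studied for policy evaluation by Frank, Mannor and Precup [2], whose adaptive rate FIRE carries over to control. Ahamed, Borkar and Juneja [3] learn zero-variance proposals for Markov chains. Ciosek and Whiteson [4] optimize a proposal together with a policy. Graves and Ghiassian [5] observe that weighting the whole temporal-difference (TD) error acts as a control variate, and support this experimentally. We know of no earlier matching finite-sample bounds for Q-learning with injected failures.

For the **sample complexity of Q-learning**, Wainwright [6] and Chen et al. [7] gave bounds of order $H^5/\eta^2$ per pair. Li et al. [8] proved that the correct order is $H^4/\eta^2$. Their lower bound is the closest to ours. It concerns mean-square error, loses logarithmic factors, and assumes step sizes of constant or rescaled linear type. Peng [9] extends it to constant steps chosen from a pilot run, and gives a separate bound, based on unvisited pairs, for arbitrary steps. Theorem 3 bounds the first moment, loses no logarithm, allows every deterministic schedule, and lets the learner control the noise.

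The mechanism behind our lower bound is **maximization bias** [10], [11], as in [8]. The smoothed absolute value in Lemma 2 is a discrete version of the idea behind Tanaka's formula. Our upper bound adapts known tools to importance weights: the noise-averaging comparison of [6], and Bellman envelopes with a variance bound valid for all policies, as in [9].

## 3 System Model

### 3.1 Failure Model

We consider a finite Markov decision process (MDP) with discount factor $\gamma$ and horizon $H=1/(1-\gamma)$. We minimize costs, so FIRE's maximum over rewards becomes $V(s)=\min_aQ(s,a)$.

**Failures and costs.** After an action at state $s$, an outcome $J$ is drawn from a known law $p(\cdot\mid s)$ that does not depend on the action. The outcome $J=0$ means no failure, and $\epsilon(s)=1-p(0\mid s)$ lies in $(0,\epsilon]$, where $\epsilon\le1/2$. The cost and next state have a fixed law given $(s,a,J)$.

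The cost lies in $[0,1]$ if $J=0$ and in $[0,F]$ otherwise. Every pair has expected cost $\bar c(s,a)\le1$, so $0\le Q^*\le H$. We assume $N=\epsilon F\ge1$.

**Updates.** In timeslot $t$ the twin draws $J$ from a proposal $q_t$, observes a cost $c_t$, and sets $w_t=p(J\mid s_t)/q_t(J)$. It adds $\alpha_t\Delta_t$ to the entry $Q_t(s_t,a_t)$. *FIRE's update* uses

$$\Delta_t=w_t\big(c_t+\gamma V_t(s_{t+1})\big)-Q_t(s_t,a_t).\tag{1}$$

For comparison, the *centered update* (cf. [5]) uses

$$\Delta_t=w_t\big(c_t+\gamma V_t(s_{t+1})-Q_t(s_t,a_t)\big).\tag{2}$$

### 3.2 Service Placement Model

In the placement problem $\mathcal P$, the action places a service on one of $N\ge2$ servers. With probability $\epsilon$, one uniformly chosen server $J\in\{1,\dots,N\}$ fails for one timeslot. The cost is $F=N/\epsilon$ if that server hosts the service, and zero otherwise.

This is the shared service profile setting of [1] with one copy and failure costs only. An outage has no effect on later timeslots, so $\mathcal P$ has one state, and we write $Q(a)$. Each action has expected cost one, hence $Q^*\equiv H$. Section 7.1 treats the version whose state records the outage.

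## 4 Training Time in Light of Rare Events

**Definition 1.** A training procedure for $\mathcal P$ is *admissible*, with exploration rate $\nu\in[8/H,1]$, if the following hold.

1. The entries of $Q_0$ lie in $[0,H/2]$. The step sizes $\alpha_t\in[0,1]$ are deterministic.
2. In each timeslot, the procedure uses the history to choose an action law $\pi_t$ with $\pi_t(a)\ge\nu/N$, a positive law $\mu_t$ on failure outcomes, and rates $\theta_t(a)\in(0,1)$.
3. It then draws $a_t\sim\pi_t$. With probability $\theta_t(a_t)$ it injects a failure drawn from $\mu_t$, and otherwise $J=0$.

The procedure may know the whole model, including $Q^*$. FIRE's $\beta$-greedy exploration has $\nu=1-\beta$. Its proposal has uniform $\mu_t$ and a rate clipped to $[\delta,1-\delta]$. Rates kept per state-action pair, which [1] considers and sets aside, are also admissible.

We say that training *reaches accuracy $\eta$* at time $n$ if

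$$\Pr\big(\|Q_n-Q^*\|_\infty>\eta\big)\le\eta/H .$$

We seek the least such $n$. Below, $\kappa$ and $C$ denote small and large positive absolute constants, $x_+=\max\{x,0\}$, and a tilde hides logarithmic factors.

## 5 A Lower Bound in the Presence of Server Failures

**Idea behind the bound.** Take $Q=Q^*$, uniform $\mu$ and $\epsilon\to0$ with $N$ fixed. The variance of (1) at rate $\theta$ is then

$$\frac N\theta+\frac{(H-1)^2}{1-\theta}-H^2 .$$

Its minimum is $(H-1+\sqrt N)^2-H^2$. This vanishes for $N=1$, but has order $H\sqrt N+N$ for $N\ge2$. The noise separates the entries of the table, the minimum selects the lowest entry, and bootstrapping amplifies the resulting bias by $H$.

We treat four cases together, each with its own noise level $\sigma^2$.

| Case | Update | Restriction on the rates | $\sigma^2$ |
|---|---|---|---|
| A | (1) | none | $N/\theta_*$ |
| B | (1) | at most $\bar\theta$ | $N/\bar\theta$ |
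| C | (1) | at least $\delta$, where $\delta\ge12(\epsilon+1/H)$ | $\delta H^2$ |
| D | (2) | none | $N$ |

In the next two subsections we fix a timeslot, condition on the history, and drop the index $t$.

### 5.1 Rare Events and the TD Error

Let $\psi(x)=\min\{x^2/\sigma^2,|x|\}$. Call the timeslot *noisy* if at least $N/3$ actions $a$ satisfy $\mathbb E[\psi(\Delta)\mid a]\ge10^{-3}$.

**Lemma 1.** In each of the cases A–D, every timeslot with $V\ge H/2$ is noisy.

*Proof.* Fix an action $a$, and write $\theta=\theta(a)$ and $q_j=\theta\mu(j)$. Under (1), outcome $j\ge1$ gives $\Delta=m_j/q_j-Q(a)$, where $m_j=\mathbf 1\{j=a\}+\gamma\epsilon V/N$. We use only the properties

$$m_j\ge0,\qquad m_a\ge m_j+\tfrac12\ \ (j\ne a),\qquad \sum_{j=1}^Nm_j\le1+3\epsilon V.\tag{3}$$

*Low rates.* Sort the servers by increasing $\mu$. Let $a$ be one of the first $\lfloor N/2\rfloor\ge N/3$ servers, and let $b$ be the next one. Then $q_a\le q_b\le2\theta/N$.

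Let $d_j$ be $q_j$ times the value of $\Delta$ on outcome $j$. Since $Q(a)\ge0$,

$$d_a-d_b=m_a-m_b+(q_b-q_a)Q(a)\ge\tfrac12 .$$

Thus $|d_j|\ge1/4$ for some $j\in\{a,b\}$, and

$$\mathbb E[\psi(\Delta)\mid a]\ge\min\Big\{\frac{d_j^2}{\sigma^2q_j},|d_j|\Big\}\ge\min\Big\{\frac{N}{32\sigma^2\theta},\frac14\Big\}.\tag{4}$$

This proves case B. Under (2) we have $d_a-d_b=1$, so (4) holds again and proves case D.

*High rates.* Suppose $\theta\ge12(\epsilon+1/H)$. Given a failure, the nonnegative target $m_J/q_J$ has mean at most $(1+3\epsilon V)/\theta\le V/4$. By Markov's inequality, it is at most $V/2$ with conditional probability at least $1/2$. In that event $|\Delta|\ge V/2\ge H/4$. Hence

$$\mathbb E[\psi(\Delta)\mid a]\ge\frac\theta2\,\psi(H/4)\ge\min\Big\{\frac{\theta H^2}{32\sigma^2},1\Big\}.\tag{5}$$

This proves case C.

In case A, if $\theta\le24\theta_*$, then (4) gives at least $1/768$. Otherwise $\theta_*<1/2$, so $\theta_*=\max\{\epsilon,\sqrt N/H\}$. Then (5) applies and gives at least $3/4$. ∎

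### 5.2 From Noise to Bias

Let $\bar Q$ be the mean entry of the table, and define

$$X=H-\bar Q,\qquad G=\sum_a\pi(a)\big(Q(a)-V\big)\ \ge\ \nu(\bar Q-V).$$

So $X$ is the average underestimate and $G$ is the expected gap of the chosen action.

Fix $r\in(0,1]$. Let $\phi(x)=x^2/(4r)$ for $|x|\le2r$, and $\phi(x)=|x|-r$ otherwise. We measure the spread of the table by

$$\Phi=\frac1{N^2}\sum_{a,b}\phi\big(Q(a)-Q(b)\big),\qquad 0\le\Phi\le2(\bar Q-V)\le 2G/\nu .$$

Let $\chi$ be the indicator that the timeslot is noisy, and put $\kappa_1=10^{-3}/36$.

**Lemma 2.** Suppose $\mathbb E[\Delta\mid a]=D-(Q(a)-V)$ for a number $D$ that does not depend on $a$. Then

$$\mathbb E[X_{\rm new}-X]=\frac\alpha N(G-D),\tag{6}$$

$$\mathbb E[\Phi_{\rm new}-\Phi]\ge\frac1N\Big[\kappa_1\nu r\Big(\alpha\chi-\frac{r^2}{\sigma^2}\Big)-3\alpha G-2\alpha|D|\Big].\tag{7}$$

If $\pi$ is uniform, the term $2\alpha|D|$ can be omitted.

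*Proof.* Equation (6) follows by averaging over $a$.

For (7), write $x_{ab}=Q(a)-Q(b)$ and $B(x,z)=\phi(x+z)-\phi(x)-\phi'(x)z\ge0$. Adding $z=\alpha\Delta$ to $Q(a)$ changes $\Phi$ by

$$\frac2{N^2}\sum_{b\ne a}\big[\phi'(x_{ab})z+B(x_{ab},z)\big].$$

Since $|\phi'|\le1$, the linear terms have expectation at least $-2\alpha(G+|D|)/N$. If $\pi$ is uniform, the part containing $D$ vanishes because $\phi'$ is odd.

For $|x|\le r$, we have $\phi''=1/(2r)$ on $(x-r,x+r)$. Therefore

$$B(x,z)\ge\int_0^{|z|}\frac{\min\{u,r\}}{2r}\,du\ge\frac14\min\{z^2/r,|z|\}.$$

If also $\alpha\ge r^2/\sigma^2$, this gives $B(x,\alpha\Delta)\ge\alpha r\,\psi(\Delta)/4$.

Suppose now that $\chi=1$, $\alpha\ge r^2/\sigma^2$ and $\bar Q-V\le r/6$. Then at least $5N/6$ entries lie in $[V,V+r]$. At least $N/6$ of these actions have $\mathbb E[\psi(\Delta)\mid a]\ge10^{-3}$. Each is drawn with probability at least $\nu/N$, and has at least $5N/6-1\ge N/3$ partners $b\neq a$ with $|x_{ab}|\le r$. The $B$ terms therefore contribute at least

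$$\frac N6\cdot\frac\nu N\cdot\frac2{N^2}\cdot\frac N3\cdot\frac{10^{-3}\alpha r}4=\frac{\kappa_1\nu r\alpha}N .$$

Finally, $\alpha$ times the indicator of the three conditions is at least $\alpha\chi-r^2/\sigma^2-6\alpha G/(\nu r)$. Since $6\kappa_1\le1$, (7) follows. ∎

### 5.3 Limits on Convergence

**Theorem 3.** In each of the cases A–D, every admissible procedure on $\mathcal P$ satisfies, for all $n\ge1$,

$$\mathbb E\,(H-\bar Q_n)_+\ \ge\ \kappa\,\nu H\min\Big\{1,\sqrt{\frac{NH\sigma^2}{n}}\Big\}.\tag{8}$$

In cases A–C with $\nu=1$, the bound also holds for the signed bias $\mathbb E(H-\bar Q_n)$. It then holds for every deterministic convex combination of $Q_0,\dots,Q_n$.

*Proof.* All iterates are integrable, because the conditional mean of $|\Delta_t|$ is at most $1+2\|Q_t\|_\infty$. Write $x_t=\mathbb EX_t$, $z_t=\mathbb E(X_t)_+$ and $g_t=\mathbb EG_t$.

*Step 1: drift inequalities.* Lemma 2 applies with $D_t=(H-V_t)/H$. Since $X_t\le H-V_t\le X_t+G_t/\nu$ and $\nu H\ge8$,

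$$D_t\le X_t/H+G_t/8,\qquad |D_t|\le|X_t|/H+G_t/8 .$$

Equation (6), with conditional Jensen's inequality for the second claim, gives

$$x_{t+1}\ge\Big(1-\frac{\alpha_t}{NH}\Big)x_t+\frac{\alpha_tg_t}{2N},\qquad z_{t+1}\ge\Big(1-\frac{\alpha_t}{NH}\Big)z_t .\tag{9}$$

As $x_0\ge H/2$, we get $0<x_t\le z_t$ and $\mathbb E|X_t|\le2z_t$. Lemma 1 gives $1-\chi_t\le\mathbf 1\{V_t<H/2\}\le2|D_t|$. Substituting in (7),

$$N\,\mathbb E[\Phi_{t+1}-\Phi_t]\ge\kappa_1\nu r\Big(\alpha_t-\frac{r^2}{\sigma^2}\Big)-4\alpha_tg_t-\frac{6\alpha_tz_t}H.\tag{10}$$

*Step 2: a final window with small gaps.* Put $\eta=z_n$. We may assume $\eta<H/4$. Call the sum of $\alpha_t$ over a set of times its *mass*. By (9), the interval $[0,n)$ has mass greater than $NH/2$.

Let $t_0$ be the last time such that $[t_0,n)$ has mass at least $NH/4$. This mass is at most $NH/4+1\le NH/2$. By (9), $z_t\le2\eta$ on $[t_0,n]$. Summing the first inequality of (9) and using $x_{t_0}\ge0$ gives

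$$\sum_{t=t_0}^{n-1}\alpha_tg_t\le4N\eta .$$

So the times in the window with $g_t>64\eta/H$ have mass at most $NH/16$. Let $t_1$ be the last time in $[t_0,n)$ with $g_{t_1}\le64\eta/H$. Then $[t_0,t_1)$ has mass at least $NH/4-NH/16-1\ge NH/8$, and $\mathbb E\Phi_{t_1}\le2g_{t_1}/\nu\le16\eta$.

*Step 3: small gaps take many timeslots.* Choose $r=\min\{1,\sqrt{NH\sigma^2/(16n)}\}$, so that $nr^2/\sigma^2\le NH/16$. Summing (10) over $[t_0,t_1)$ gives

$$16N\eta\ge\kappa_1\nu r\,\frac{NH}{16}-16N\eta-6N\eta .$$

Thus $\eta\ge\kappa_1\nu rH/608$, which proves (8).

*Step 4: signed bias.* Let $\nu=1$ and use update (1), which keeps the table nonnegative. Since $1+\gamma V_t-Q_t(a)\le1-Q_t(a)/H$, induction gives $\mathbb EQ_t(a)\le H$.

Only one entry changes per timeslot, so $u_t=\mathbb E[Q_t(1)Q_t(2)]$ satisfies

$$u_{t+1}\le\Big(1-\frac{2\alpha_t}{NH}\Big)u_t+\frac{2\alpha_tH}N .$$

Hence $\mathbb EV_t^2\le u_t\le H^2$, and $\mathbb E(H-V_t)^2\le2H\,\mathbb E(H-V_t)$. By Markov's inequality, $\Pr(V_t<H/2)\le8(x_t+g_t)/H$.

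The uniform version of (7) now gives (10) with $x_t$ in place of $z_t$. Steps 2 and 3 then apply with the same replacement. The claim about convex combinations follows because the right side of (8) is nonincreasing in $n$ and $x_0\geq H/2$. ∎

**The restriction on $\mu_t$ is necessary.** A twin that aims failures at the chosen server could use the classical zero-variance proposal $q(j)\propto p(j)(F\mathbf 1\{j=a\}+\gamma V)$. With $\alpha=1$, update (1) is then asynchronous value iteration, and $O(H\log(H/\eta))$ sweeps suffice.

## 6 Attaining the Bound with a Fixed Injection Rate

We return to a general MDP as in Section 3.1. Fix $\theta\in[\epsilon,1/2]$. The twin injects a failure at state $s$ with probability $\epsilon(s)+\theta-\epsilon$, and keeps the true conditional law of the failure. This is FIRE-ImRE with its adaptive rate replaced by a fixed one.

Let $v(s,a)$ be the true variance of $V^*(s')$ given $(s,a)$, and define

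$$\sigma_\theta^2=\min\{H,\max_{s,a}v(s,a)\}+\frac N\theta+(\theta-\epsilon)H^2 .$$

For the centered update (2), omit the last term. For a constant step size $\alpha$, split time into consecutive *rounds*. A round ends as soon as every pair has been updated at least $1/\alpha$ times within it.

### 6.1 Convergence Properties

**Theorem 4.** Let $\eta,\rho\in(0,1]$, $n\ge1$, $L=\ln(2|S||A|n^2/\rho)$ and $0\le Q_0\le H$. Run (1) or (2) with

$$\alpha=\frac{\kappa\eta^2}{H^2\sigma_\theta^2L},$$

choosing the pairs by any rule based on the history. With probability at least $1-\rho$, we have $\|Q_t-Q^*\|_\infty\le\eta$ at every time $t\le n$ by which $\lceil2H\rceil\lceil\log_2(H/\eta)\rceil$ rounds are complete.

These rounds require $\tilde O(H^3\sigma_\theta^2/\eta^2)$ updates of each pair.

*Proof.* Let $\mathcal B$ be the Bellman optimality operator. For either update, $\Delta_t=(\mathcal BQ_t-Q_t)(s_t,a_t)+\xi_t$, where $\xi_t$ has conditional mean zero.

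*Step 1: noise.* The weights satisfy $w\le1+2(\theta-\epsilon)\le2$ and $wc\le N/\theta$. Therefore

$$\mathbb E_q(wc)^2\le\frac N\theta,\qquad \operatorname{Var}_q\big(wV^*(s')\big)\le v(s,a)+2(\theta-\epsilon)H^2,$$

$$\mathbb E_q\big[w^2(\gamma V^*(s')-Q^*(s,a))^2\big]\le2\big(v(s,a)+1\big).$$

Use the first two bounds for (1), and the first and third for (2). If $\|Q_t-Q^*\|_\infty\le2R\le2H$, replacing $Q_t$ by $Q^*$ changes $\Delta_t$ by at most $8R$. In that case

$$|\xi_t|\le C(\sigma_\theta^2+H),\qquad \mathbb E[\xi_t^2\mid\text{history},s_t,a_t]\le C\big(\sigma_\theta^2+v(s_t,a_t)+R^2\big).\tag{11}$$

*Step 2: total variance.* Under the true dynamics, $\mathbb EV^*(s')\ge Q^*(s,a)-1\ge V^*(s)-1$. Hence $(\mathbb EV^*(s'))^2\ge V^*(s)^2-2H$. Since $(1-\gamma)H^2=H$,

$$v(s,a)\le\gamma\,\mathbb E[V^*(s')^2]-V^*(s)^2+3H .$$

By telescoping, the expected discounted sum of $v$ is at most $3H^2$, from every pair and under every policy.

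For $R\in[\eta,H]$, define

$$\omega=\frac{R}{100H}\Big(1+\frac vH\Big).$$

Its expected discounted sum is always at most $R/25$. In particular, $\omega\le R/25$.

Let $Z_\pm$ be the fixed points of $Z\mapsto\mathcal B(Z\pm\omega)$. They are the optimal costs when $\pm\omega$ is added in every timeslot after the first. Thus

$$Q^*-R/25\le Z_-\le Q^*\le Z_+\le Q^*+R/25 .$$

*Step 3: averaged noise.* Let $\tau$ be a stopping time with $\|Q_\tau-Q^*\|_\infty\le R$. Start a table $W$ at zero at time $\tau$, and update its visited entry by

$$W\leftarrow(1-\alpha)W+\alpha\,\xi_t\mathbf 1\{\|Q_t-Q^*\|_\infty\le2R\}.$$

After $k$ visits, an entry of $W$ is a sum of martingale differences with deterministic weights $\alpha(1-\alpha)^{k-i}$, whose squares sum to at most $\alpha$. Visits that do not occur by time $n$ contribute zero.

We use Freedman's inequality [12]. It states that martingale differences bounded by $b$, with total conditional variance at most $\Sigma$, have a sum of modulus at most $\sqrt{2\Sigma L}+2bL/3$, except with probability $2e^{-L}$. Take a union bound over the pairs and over $k\le n$. By (11), except with probability $\rho/n$, the following holds entrywise up to time $n$:

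$$|W|\le C\sqrt{\alpha L(\sigma_\theta^2+v+R^2)}+C\alpha L(\sigma_\theta^2+H)\le\omega .$$

The last inequality holds for small $\kappa$, because $\eta\le\min\{1,R\}$, $\sigma_\theta\ge1$ and $v/\sigma_\theta^2\le1+v/H$.

*Step 4: halving the error.* Put $Z=Q-W$ and $h=\max\{0,\,Z-Z_+,\,Z_--Z\}$ entrywise. At time $\tau$, $\|h\|_\infty\le R$.

While the indicator in Step 3 equals one, the visited entry obeys $Z\leftarrow(1-\alpha)Z+\alpha\mathcal B(Z+W)$. By monotonicity of $\mathcal B$, its new value of $h$ is at most $(1-\alpha)h+\alpha\gamma\|h\|_\infty$. So $\|h\|_\infty$ does not increase, and

$$\|Q-Q^*\|_\infty\le\|h\|_\infty+2R/25<2R .$$

By induction, the indicator stays equal to one.

Each round multiplies $\|h\|_\infty$ by at most $\gamma+(1-\gamma)/e\le1-1/(2H)$. After $\lceil2H\rceil$ rounds, and from then until time $n$, the error is at most $R/e+2R/25\le R/2$.

Apply this successively with $R=H,H/2,\dots$ while $R>\eta$. At most $n$ such stages start before time $n$, so the total failure probability is at most $\rho$. ∎

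### 6.2 How Far FIRE Can Be Improved

**Corollary 5.** Let $\nu$ be a constant and let $\eta\le\kappa$.

1. On $\mathcal P$, the best admissible procedure using (1) reaches accuracy $\eta$ in $\tilde\Theta\big(NH^3(N/\theta_*)/\eta^2\big)$ timeslots. The best speed-up over training without injection is $\tilde\Theta(\theta_*/\epsilon)$.
2. If $F\ge H$, the same number of updates per pair, $\tilde O(H^3N/(\theta_*\eta^2))$, suffices in every MDP of Section 3.1 when arranged in rounds.
3. If $\epsilon\le1/H$, the best training times on $\mathcal P$ are $\tilde\Theta(NH^3\sigma^2/\eta^2)$, with $\sigma^2$ as in Table 1.

**Table 1.** Noise levels on $\mathcal P$ for $\epsilon\le1/H$.

| Update | Injection rule | $\sigma^2$ |
|---|---|---|
| (1) | no injection | $F$ |
| (1) | rate fixed at $1/H+\gamma\epsilon$ | $HN$ |
| (1) | best admissible rule | $H\sqrt N+N$ |
| (1) | best admissible rule with floor $\delta\in[24/H,1/2]$ | $\delta H^2+H\sqrt N+N$ |
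| (2), with $\alpha_tw_t\le1$ | best admissible rule | $N$ |

*Proof.* In all these cases the table stays nonnegative. Reaching accuracy $\eta$ therefore implies $\mathbb E(H-\bar Q_n)_+\le2\eta$. Theorem 3 then gives $n\ge\kappa\nu^2NH^3\sigma^2/\eta^2$. Use case A for the best rule, B for fixed rates (including no injection), A and C for a floor, and D for update (2).

For the upper bounds, apply Theorem 4 with $\rho=\eta/(2H)$. The five rows use $\theta=\epsilon$, $1/H+\gamma\epsilon$, $\theta_*$, $\max\{\delta,\theta_*\}$ and $1/2$. Either $\theta_*=\epsilon$ or $\theta_*\le\sqrt N/H$, so $(\theta_*-\epsilon)H^2\le N/\theta_*$. On $\mathcal P$ we have $v=0$. For part 2, $F\ge H$ implies $H\le N/\theta_*$.

By a Chernoff bound, a round on $\mathcal P$ lasts more than $\lceil2N/(\nu\alpha)\rceil$ timeslots with probability at most $Ne^{-1/(4\alpha)}\le\rho/n$. A union bound over the rounds finishes the proof. ∎

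**FIRE's adaptive rate.** FIRE targets the share of the value that comes from failures. On $\mathcal P$ this share is $(1+\gamma\epsilon H)/H$, which is the second row of Table 1. For $N\le H^2$, retuning the injection gains a factor $\sqrt N$ over that fixed rate, and no more, up to logarithms.

**The floor.** Take $N=2$, $\epsilon=0.01$, $\delta=0.2$ and $H\ge150$. All costs are at most $200$. Case C forces $\Omega(H^5/\eta^2)$ timeslots for every deterministic step-size sequence. Without injection, $\tilde O(H^3/\eta^2)$ timeslots suffice.

## 7 Failure States, Backups and Protection Decisions

### 7.1 States That Record the Failure

Let $\mathcal P^+$ be $\mathcal P$ with the latest outcome $j\in\{0,\dots,N\}$ as its state, as in [1]. Again $Q^*\equiv H$. The injection rule now also steers which row of the table is updated, and our bound requires further assumptions.

**Theorem 6.** Run an admissible procedure in case A, B or C along one trajectory of $\mathcal P^+$. Suppose that $\epsilon\le H^{-2}$, that all rates are at most $1-\lambda$ for some $\lambda>0$, and that $(t+1)\alpha_t$ is nondecreasing. Then, for $n\geq1$ and $\ell=1+\ln n$,

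$$\max_{n\le t\le2n}\mathbb E\|Q_t-Q^*\|_\infty\ge\kappa\Big(\frac\lambda\ell\Big)^{3/2}\nu H\min\Big\{1,\sqrt{\frac{NH\sigma^2}n}\Big\}.$$

The step-size condition includes constant, rescaled linear and polynomial schedules with exponent at most one. FIRE's clipping ensures the rate condition with $\lambda=\delta$.

*Proof.* Let $\eta$ be the left side. We may assume $\eta\le\lambda H/4$. Let $\bar Q_t(j)$ be the mean of row $j$, and put

$$y_t=\bar Q_t(0)+\frac1{NH}\sum_{j\ge1}\bar Q_t(j).$$

Every target has conditional mean $1+\gamma(1-\epsilon)V_t(0)+\frac{\gamma\epsilon}N\sum_{j\ge1}V_t(j)$. The table is nonnegative and $\epsilon\le H^{-2}$. So, whichever row is updated, $y_t$ grows in conditional mean by at most $\alpha_t(1+y_t/H)/N$.

We have $y_0\le9H/16$ and $\mathbb Ey_n\ge3H/4$. Hence $[0,n)$ has mass at least $NH\ln(28/25)\ge NH/10$. That mass is at most $(n+1)\alpha_n\ell$, while the mass $\Lambda$ of $[n,2n)$ is at least $(n+1)\alpha_n/2$. Thus $\Lambda\ge NH/(20\ell)$.

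Apply Lemma 2 to row $0$, setting $G_t=D_t=\chi_t=0$ when $s_t\ne0$. When $s_t=0$,

$$D_t=\frac{H-V_t(0)}H+\frac{\gamma\epsilon}N\sum_{j\ge1}\big(V_t(j)-V_t(0)\big),$$

so $\mathbb E|D_t|\le2\eta/H$ on $[n,2n]$.

If $s_t=0$ and $\|Q_t-Q^*\|_\infty\le H/2$, the numbers $m_j=\mathbf 1\{j=a\}+\gamma\epsilon V_t(j)/N$ satisfy (3) with $V=V_t(0)\ge H/2$. Such a timeslot is noisy. Hence $\mathbb E\chi_t\ge\lambda-2\eta/H\ge\lambda/2$ on $[n,2n]$.

Summing (6) over $[n,2n)$ gives $\sum\alpha_t\mathbb EG_t\le2N\eta+2\Lambda\eta/H$. Summing (7) and using $\mathbb E\Phi_{2n}\le2\eta$ then gives

$$\kappa_1\nu r\Big(\frac{\lambda\Lambda}2-\frac{nr^2}{\sigma^2}\Big)\le8N\eta+\frac{10\Lambda\eta}H\le\frac{170\,\ell\Lambda\eta}H .$$

Take $r=\min\{1,\sigma\sqrt{\lambda\Lambda/(4n)}\}$ and use $\Lambda\ge NH/(20\ell)$. ∎

### 7.2 Backups Under Independent Failures

Suppose $M$ servers fail independently in each timeslot, each with probability $\epsilon_0\le1/(2M)$. An action places copies on $k$ servers, where $1\le k<M$. It costs $\epsilon_0^{-k}$ if all $k$ fail, and zero otherwise. There is one state and there are $N=\binom Mk$ actions. The law $\mu_t$ now ranges over nonempty sets of failed servers.

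**Corollary 7.** Every admissible procedure using (1) satisfies (8) with

$$\sigma^2=\tfrac12\min\{\epsilon_0^{-k},\ H\sqrt N+N\}.$$

*Proof.* Every action has expected cost one, so Lemma 2 applies as before. Run the proof of Lemma 1 on the $N$ outcomes with exactly $k$ failures. Their total true probability is $\epsilon'=N\epsilon_0^k(1-\epsilon_0)^{M-k}$. Their conditional law under the proposal does not depend on the action.

The numbers $m_j=(1-\epsilon_0)^{M-k}\mathbf 1\{j=a\}+\gamma\epsilon'V/N$ satisfy (3) with $\epsilon'$ in place of $\epsilon$. The proof of Theorem 3 therefore applies with noise level $\max\{2N,\min\{N/\epsilon',H\sqrt N\}\}$, which is at least the stated value. ∎

### 7.3 Deciding Whether to Prepare for Failures

All placements in $\mathcal P$ are equally good, but the error still affects decisions because it understates the cost of failures. Suppose a user is offered full protection at a total discounted price $H-x$, with $x>0$. The user accepts if this price is below the learned cost $V_n$. Declining loses $x$.

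**Corollary 8.** In cases A–C, let $\eta_n$ be the right side of (8). For some price, the user's expected loss is at least $\eta_n/(3\ln(2H/\eta_n))$.

*Proof.* Let $K=\sup_{0<x\le H}x\Pr(H-V_n\ge x)$. Since $0\le V_n\le\bar Q_n$,

$$\eta_n\le\int_0^H\Pr(H-V_n\ge x)\,dx\le\frac{\eta_n}2+K\ln\frac{2H}{\eta_n}.\qquad∎$$

## 8 Conclusion

On the placement problem, admissible failure injection accelerates FIRE's tabular update by the factor $\theta_*/\epsilon$ and no more, up to logarithms. A fixed rate attains this gain, and for $F\ge H$ it gives the same per-pair bound in every MDP of our model. The gain disappears once $H\ge\sqrt{F/\epsilon}$.

Larger gains require leaving this class, for example by weighting the whole TD error or by aiming failures at the chosen server. Our lower bounds do not cover step sizes that depend on the action or the data, or the deep variants of FIRE.
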